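\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}

\makeatletter
\renewcommand\@biblabel[1]{\relax}
\makeatother

\begin{document}

\title{A counting proof for maximal propensity score matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ruzankin (2017) proved that one pass through two sorted lists of scores yields the largest possible number of disjoint pairs under a Lipschitz caliper. We give a simpler proof of this theorem in its full generality. The proof looks at the first pair that the algorithm rejects, and its induction step consists of one inequality and one count. The usual exchange of partners in an optimal matching is not needed. The same argument reads off from the run of the algorithm a set of subjects which certifies that the matching is maximal.
\end{abstract}

\section*{Introduction}

In propensity score matching (Rosenbaum and Rubin, 1983), each subject of an observational study is represented by a real number, the score, and treated subjects are paired with controls having similar scores. A caliper bounds the difference of scores allowed within a pair. Since unmatched subjects are lost for the analysis, one wishes to form as many pairs as the caliper permits. The main theorem of Ruzankin (2017) states that a left-to-right scan does so whenever the caliper width is $1$-Lipschitz in each of the two scores.

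The scan is closely related to the greedy algorithm of Glover (1967) for convex bipartite graphs, which Yu, Silber, and Rosenbaum (2020) applied to the choice of a caliper. Such algorithms are usually justified by an exchange argument. Ruzankin (2017) takes an optimal matching and modifies it to contain the first pair chosen by the scan. This requires distinguishing cases according to how the two subjects were matched, and checking that their former partners can be paired with each other. For a constant caliper, Sentenac et al.\ (2023, Proposition~1) give a brief variant: they remove the crossings from an optimal matching and then move partners to the left. Ameen, Sentenac, and Yu (2026, Lemma~14) also use exchanges, in a model with two caliper widths. Ruzankin (2017) notes that the constant case can alternatively be derived from the mass transfer results of Ruzankin (2001).

We look instead at the first pair that the scan \emph{rejects}. This single rejection accounts for all the pairs chosen before it, so no matching has to be modified.

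The counting principle behind the proof is classical. A set of subjects meeting every allowed pair bounds the size of every matching; this is the trivial direction of the theorems of K\H{o}nig (1931) and Hall (1935). Finding a shortage of resources at the first failure of a greedy rule is also a familiar device in deadline scheduling. Our contribution is the observation that these ideas give the whole of Ruzankin's theorem in a few lines. No cited result is used in the proofs.

Sec.~1 states the theorem and describes the certificate obtained from its proof. Sec.~2 records the consequence for $1$-to-$n$ matching. The proofs are given in Sec.~3.

\section{One-to-one matching}

Suppose that $K\ge0$ treated subjects and $L\ge0$ controls have the real scores
\begin{equation}\label{sort}
X_1\le\cdots\le X_K
\quad\mbox{and}\quad
Y_1\le\cdots\le Y_L,
\end{equation}
respectively, and put $N=K+L$. The caliper is a function $c(x,y)\ge0$ which is $1$-Lipschitz in each argument. By the triangle inequality, this is the same as requiring that
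\begin{equation}\label{lip}
|c(x,y)-c(x',y')|\le|x-x'|+|y-y'|
\quad\mbox{for all }x,x',y,y'.
\end{equation}
The pair $(i,j)$, formed by the $i$-th treated subject and the $j$-th control, is \emph{feasible} if $|X_i-Y_j|\le c(X_i,Y_j)$. A \emph{matching} is a set of feasible pairs in which no subject occurs twice. Following Ruzankin (2017), we call a matching \emph{maximal} if it has the largest possible number of pairs.

\subsection{The main algorithm}

\noindent{\bf Algorithm A} (Ruzankin, 2017). Start from $i=j=1$ and repeat the following step as long as $i\le K$ and $j\le L$:
\begin{itemize}
\item if $(i,j)$ is feasible, match this pair and increase both $i$ and $j$ by one;
\item otherwise \emph{discard} the subject with the smaller score, that is, increase $i$ by one if $X_i<Y_j$, and increase $j$ by one if $Y_j<X_i$.
\end{itemize}

Since $c\ge0$, the scores in an infeasible pair are different. Thus the step is always defined, and it treats the two groups symmetrically. The algorithm stops after at most $N$ steps, and the pairs it has matched are feasible and disjoint. Denote their number by $M$.

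\begin{theorem}[Ruzankin, 2017, Theorem 1]\label{main}
Under conditions $(\ref{sort})$ and $(\ref{lip})$, no matching has more than $M$ pairs. Hence the matching constructed by Algorithm~A is maximal.
\end{theorem}

The new proof is in Subsection~3.1.

\subsection{A certificate of maximality}

Mark one subject in each pair matched by Algorithm~A, according to what happens after the pair is formed:
\begin{itemize}
\item if the next subject to be discarded is a treated one, mark the control;
\item if the next subject to be discarded is a control, mark the treated subject;
\item if nobody is discarded later, mark the treated subject when the algorithm stops with $i>K$, and the control otherwise.
\end{itemize}
This takes $O(N)$ operations: at each discard, and once more at the end, we process the pairs that have no mark yet.

\begin{theorem}\label{cover}
Under conditions $(\ref{sort})$ and $(\ref{lip})$, every feasible pair contains at least one of the $M$ marked subjects. Consequently, every maximal matching uses all the marked subjects.
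\end{theorem}

We prove this in Subsection~3.2. In graph terms, the marked subjects form a minimum vertex cover. Lipski and Preparata (1981) already showed that, in a convex bipartite graph, the complement of such a cover can be computed in linear time from a matching of maximum size. Theorem~\ref{cover} says that, for Algorithm~A, the order of the matches and discards suffices to determine a cover.

For example, let $c\equiv1$, $X=(1,2,3,8,12)$, and $Y=(2,3,7,8,9,13)$. The algorithm matches $(1,1)$ and $(2,2)$, discards $X_3$, matches $(4,3)$, discards $Y_4$ and $Y_5$, and matches $(5,6)$. The marks go to $Y_1,Y_2,X_4,X_5$. The unmarked treated scores $1,2,3$ are indeed too far from the unmarked control scores $7,8,9,13$, so five pairs cannot be formed.

\section{$1$-to-$n$ matching}

In a $1$-to-$n$ matching, a treated subject may occur in up to $n$ of the chosen feasible pairs, and a control in at most one. Algorithm~C of Ruzankin (2017) differs from Algorithm~A in one point: after matching $(i,j)$, it increases $i$ only if the $i$-th treated subject now has $n$ controls.

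\begin{theorem}[Ruzankin, 2017, Theorem 4]\label{many}
Under conditions $(\ref{sort})$ and $(\ref{lip})$, no $1$-to-$n$ matching has more pairs than the one constructed by Algorithm~C.
\end{theorem}

This follows from Theorem~\ref{main} by Ruzankin's reduction, which we include in Subsection~3.2 for completeness. The separate results of that paper on complete matching and on discontinuous calipers are not considered here.

\section{Proofs of optimality}

\subsection{Proof for Algorithm A}

\noindent{\bf Proof of Theorem~\ref{main}.}
We use induction on $N$. If the algorithm discards nobody (in particular, if a group is empty), then $M=\min\{K,L\}$ and the claim is clear.

Otherwise, for some $k\ge1$, the algorithm matches the $k-1$ pairs $(m,m)$ with $m<k$ and then finds $(k,k)$ infeasible. By symmetry, we may assume that $c(X_k,Y_k)<Y_k-X_k$. Then no pair $(i,j)$ with $i\le k\le j$ is feasible, because by (\ref{sort}) and (\ref{lip})
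\begin{equation}\label{key}
c(X_i,Y_j)\le c(X_k,Y_k)+(X_k-X_i)+(Y_j-Y_k)<Y_j-X_i.
\end{equation}
So every feasible pair either contains one of the first $k-1$ controls or is drawn from the lists
\begin{equation}\label{rest}
X_{k+1},\dots,X_K\quad\mbox{and}\quad Y_k,\dots,Y_L.
\end{equation}
A matching has at most $k-1$ pairs of the first kind. It has at most $M-(k-1)$ pairs of the second kind by the induction hypothesis, since the rest of the run is exactly Algorithm~A applied to (\ref{rest}). Hence it has at most $M$ pairs.
\hfill$\square$

\medskip
\noindent{\bf Comparison with the exchange proof.}
Besides the induction, the exchange proof has three parts. It shows that a discarded subject has no feasible partner among the remaining ones. It shows that $(i,j)$ is feasible whenever $(1,j)$ and $(i,1)$ are. Finally, it inserts the pair $(1,1)$ into a maximal matching, case by case. Inequality (\ref{key}) is the first part, stated for all $i\le k$ at once. In this form it makes the other two parts unnecessary. In fact, the upper bound never uses the feasibility of the pairs chosen by the algorithm.

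\subsection{Proofs for the certificate and for Algorithm C}

\noindent{\bf Proof of Theorem~\ref{cover}.}
We follow the same induction. If nobody is discarded, then one of the groups is marked entirely, and the first assertion is clear. Suppose that the first discarded subject is the $k$-th treated one. Then the marked subjects are the first $k-1$ controls together with those marked in the run on (\ref{rest}). By (\ref{key}), a feasible pair avoiding these controls is drawn from (\ref{rest}), so it contains a marked subject by the induction hypothesis. If the first discarded subject is a control, interchange the two groups in this argument.

A maximal matching consists of $M$ disjoint pairs, each containing a marked subject. As there are only $M$ marked subjects, it uses all of them.
\hfill$\square$

\medskip
\noindent{\bf Proof of Theorem~\ref{many}.}
Replace each treated subject by $n$ consecutive copies with the same score. By giving the controls of a subject to distinct copies, we turn any $1$-to-$n$ matching into a one-to-one matching of the same size for the enlarged data. By Theorem~\ref{main}, it remains to check that Algorithm~A on the enlarged data matches as many pairs as Algorithm~C on the original data.

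When Algorithm~C is at $(i,j)$ and has given $r<n$ controls to the $i$-th treated subject, Algorithm~A is at $((i-1)n+r+1,\,j)$. Indeed, this holds at the start and is preserved by a match and by the discard of a control. When Algorithm~C discards the $i$-th treated subject, Algorithm~A discards its $n-r$ remaining copies in succession, which restores the correspondence. Thus the two algorithms make corresponding matches and stop together.
\hfill$\square$

\begin{thebibliography}{99}

\bibitem{asy}
Ameen, T., Sentenac, F., and Yu, S. H. (2026), ``A uniformity principle for spatial matching,'' Preprint, arXiv:2601.13426.

\bibitem{glover}
Glover, F. (1967), ``Maximum matching in a convex bipartite graph,'' \emph{Naval Research Logistics Quarterly}, 14, No.~3, 313--316.

\bibitem{hall}
Hall, P. (1935), ``On representatives of subsets,'' \emph{Journal of the London Mathematical Society}, 10, 26--30.

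\bibitem{konig}
K\H{o}nig, D. (1931), ``Gr\'afok \'es m\'atrixok,'' \emph{Matematikai \'es Fizikai Lapok}, 38, 116--119.

\bibitem{lp}
Lipski, W. and Preparata, F. P. (1981), ``Efficient algorithms for finding maximum matchings in convex bipartite graphs and related problems,'' \emph{Acta Informatica}, 15, 329--346.

\bibitem{rr}
Rosenbaum, P. R. and Rubin, D. B. (1983), ``The central role of the propensity score in observational studies for causal effects,'' \emph{Biometrika}, 70, No.~1, 41--55.

\bibitem{ruz01}
Ruzankin, P. S. (2001), ``Construction of the optimal joint distribution of two random variables,'' \emph{Theory Probab. Appl.}, 46, No.~2, 316--334.

\bibitem{ruz17}
Ruzankin, P. S. (2017), ``A fast algorithm for maximal propensity score matching,'' arXiv:1701.02201. Theorem numbers refer to the revised version.

\bibitem{snlmp}
Sentenac, F., Noiry, N., Lerasle, M., M\'enard, L., and Perchet, V. (2023), ``Online matching in geometric random graphs,'' arXiv:2306.07891.

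\bibitem{ysr}
Yu, R., Silber, J. H., and Rosenbaum, P. R. (2020), ``Matching methods for observational studies derived from large administrative databases,'' \emph{Statistical Science}, 35, No.~3, 338--355.

\end{thebibliography}
\end{document}
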